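# Adversarial Training with Sampled Perturbations Is Either Monotone or PPAD-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can be run with sampled perturbations in place of worst-case ones. Robey et al. sample in proportion to the loss and argue that the resulting algorithm, DALE, converges on convex models once the sampler is accurate. We determine how far such a guarantee can hold. Fix a convex loss $\ell$ and an exact adversarial sampler with density proportional to a weight $w$. We show that the expected gradient is monotone for every model that is affine in its parameters if and only if, for some $\beta\ge0$, the function $\log w-\beta\ell$ is $2\sqrt\beta$-Lipschitz in the Hessian metric of $\ell$. When this criterion holds, averaged SGD finds an approximate stationary point in polynomially many steps. When it fails, finding one is PPAD-hard, even on instances whose robust risk is minimized by a small convex program. For DALE with the logistic loss, the transition occurs at logits of magnitude about $1.95$. With unrestricted logits, its expected dynamics can approximate any vector field, even when the sampled densities are log-concave.

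## 1 Introduction

Classifiers used in safety-critical settings must withstand small changes to their inputs. The standard way to obtain them is adversarial training, which takes gradient steps at worst-case perturbations of the data [2]. Since these perturbations are hard to find, Robey et al. [1] recast the inner maximization as a problem over perturbation distributions. They arrive at densities of the form $[\ell-\mu]_+/\gamma$, with constants $\mu$ and $\gamma$ for each data point. Their algorithm, DALE, sets $\mu=0$, samples by Langevin dynamics, and takes a gradient step at the sampled perturbations. For convex models and log-concave densities, they argue that the sampling bias can be made small enough for the iterates to reach a neighborhood of the optimum [1, App. H].

Such a guarantee faces two obstacles that accurate sampling does not remove. First, the density depends on the parameters, and the gradient step ignores this dependence. Second, each data point has its own normalizing constant. With a single normalizing constant, loss-proportional sampling follows the gradient of the squared loss up to a change of speed [3]. With one per data point, it follows a sum of gradients with moving weights, which need not be the gradient of any function.

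Cycling and PPAD-hardness are known for non-convex min-max problems [6, 7]. Hardness is also known for convex learning when the data distribution may depend on the parameters through a map designed for the purpose [4, 5]. Neither line of work covers a convex model trained with a fixed, natural sampler.

**Contributions.** We settle that case for every smooth convex loss and every smooth adversarial weight on the model's scores.

- We give a necessary and sufficient condition for the expected gradient to be monotone on all instances. It yields a convergence guarantee.
- We prove that whenever the condition fails, finding an approximate stationary point is PPAD-hard. Momentum, averaging and other changes of optimizer therefore cannot give a polynomial-time guarantee unless PPAD = FP.
- We show that the expected dynamics of DALE can approximate any vector field, on instances that meet both the convexity and the log-concavity hypotheses of [1, App. H].
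- We give a four-point example in which DALE leaves the robust optimum and cycles with constant excess risk, while every Gibbs sampler finds the optimum.

## 2 Problem formulation

Let $(x_n,y_n)$, $n=1,\dots,N$, be training data and let $\Delta\subset\mathbb R^d$ be a convex body of perturbations. The parameter set $\Theta\subset\mathbb R^p$ is also a convex body. We write $t_n(\theta,\delta)\in\mathbb R^K$ for the *score* of the model at $x_n+\delta$, with the label absorbed into it. For binary labels $y_n=\pm1$, the score is $t_n=-y_nf_\theta(x_n+\delta)$ and the logistic loss is $\ell(t)=\log(1+e^t)$. The robust training problem is

$$
\min_{\theta\in\Theta}\ \frac1N\sum_{n=1}^N\sup_{\delta\in\Delta}\ell\big(t_n(\theta,\delta)\big).\tag{P-RO}
$$

**Assumption 2.1 (Loss and sampler).** The score domain $\Omega\subseteq\mathbb R^K$ is open and convex. The loss $\ell:\Omega\to\mathbb R$ is smooth, convex and non-constant. The weight $w:\Omega\to(0,\infty)$ is smooth and adversarial, meaning that $\langle\nabla w,\nabla\ell\rangle\ge0$.

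**Assumption 2.2 (Convex models).** The scores are $t_n(\theta,\delta)=b_n(\delta)+M_n(\delta)\theta$, where $b_n$ and $M_n$ are bounded and measurable. For $\theta\in\Theta$ they stay in a compact subset of $\Omega$.

Both assumptions hold throughout. An *instance* is a choice of $\Theta$ and of the pairs $(b_n,M_n)$. Kernel models and linearized networks give instances. Conversely, every instance comes from a model $f_\theta(x)=f_0(x)+\Phi(x)\theta$, by placing the data so that the sets $x_n+\Delta$ are disjoint.

A *step instance* is one in which each $(b_n,M_n)$ is constant on finitely many parallel slabs of $\Delta$, called cells. It is specified by these values and the volume fractions of the cells. Interpolating across thin boundary layers makes it smooth in the input, with an arbitrarily small effect on the quantities below.

**The expected gradient.** We grant the algorithm exact samples from

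$$
\lambda_n(\delta\mid\theta)=\frac{w(t_n(\theta,\delta))}{\int_\Delta w(t_n(\theta,\delta'))\,d\delta'}.
$$

The target of DALE is $w=\ell$. A Langevin diffusion with drift $\nabla_\delta\log\ell$ at temperature $1/k$ has the target $w=\ell^k$. The expected gradient used by the training step is

$$
V(\theta)=\frac1N\sum_{n=1}^N\mathbb E_{\delta\sim\lambda_n(\cdot\mid\theta)}\Big[M_n(\delta)^\top\nabla\ell\big(t_n(\theta,\delta)\big)\Big].
$$

We measure stationarity by

$$
\operatorname{gap}(\theta)=\max_{\theta'\in\Theta}\ \langle V(\theta),\theta-\theta'\rangle ,
$$

which vanishes exactly at the fixed points of the projected update. The field $V$ is *monotone* if $\langle V(\theta)-V(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta,\theta'\in\Theta$.

**The nominal constraint.** DALE also adds a multiplier $\nu\ge0$ times the gradient of the clean risk. For fixed $\nu$, this term preserves monotonicity. In our negative results we take the clean-risk constraint to be slack on all of $\Theta$, so that $\nu$ keeps its initial value of zero. We therefore omit it.

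## 3 An exact criterion for monotonicity

Everything that follows is decided by one pointwise condition on the pair $(\ell,w)$:

$$
\exists\,\beta\ge0:\quad\big\langle\nabla\log w(t)-\beta\nabla\ell(t),\,v\big\rangle^2\le4\beta\,v^\top\nabla^2\ell(t)\,v\quad\text{for all }t\in\Omega,\ v\in\mathbb R^K.\tag{C}
$$

**Proposition 3.1.** *The field $V$ is monotone on every instance if and only if* (C) *holds.*

*In that case, let $D$ be the diameter of $\Theta$, let $B$ bound the norms of the sampled gradients, and let $\Lambda$ be a Lipschitz constant of $V$. The average $\bar\theta$ of $T$ iterates of projected SGD with step size $D/(B\sqrt T)$ satisfies*

$$
\mathbb E\operatorname{gap}(\bar\theta)\le(2DB+\Lambda D^2)\,T^{-1/4}.
$$

Appendix B contains the proof. Condition (C) says that the sampler may differ from a Gibbs sampler $e^{\beta\ell}$ only as much as the curvature of the loss permits. Three cases show how restrictive this is.

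**Special case I: Gibbs samplers.** The weight $w=e^{\beta\ell}$ satisfies (C) for every convex loss. If $\ell$ is affine, as the hinge loss is on its active range, then (C) forces $w\propto e^{\beta\ell}$. For the logistic loss on $\mathbb R$, we have $\int\sqrt{\ell''}=\pi$, so (C) forces $\log w-\beta\ell$ to have oscillation at most $2\pi\sqrt\beta$. This excludes $w=\ell^k$ for every $k>0$.

**Special case II: truncated samplers.** In the family $[\ell-\mu]_+/\gamma$ of [1], one constant is chosen and the other normalizes the density. If $\gamma$ is fixed, the density is the unique maximizer of $\int\lambda\ell-\frac\gamma2\int\lambda^2$. Then $V$ is the gradient of a convex function, as in $\chi^2$-penalized robust optimization [10].

Suppose instead that $\mu=\ell(t_0)$ is fixed, for a scalar loss with $\ell'(t_0)>0$. Then $w=\ell-\mu$ on $(t_0,\infty)$. As $t\downarrow t_0$, $(\log w)'$ diverges while $\ell'$ and $\ell''$ stay bounded, so (C) fails.

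**Special case III: DALE with bounded logits.** Here the criterion gives a numerical threshold, which is derived in Appendix C.

**Proposition 3.2.** *Let $\ell$ be the logistic loss, $w=\ell$ and $\Omega=(-R,R)$. Define*

$$
z_\pm(t)=\sqrt{e^{-t}+1/\ell(t)}\pm e^{-t/2}.
$$

*Then* (C) *holds if and only if $R\le R^\star$, where $R^\star\approx1.95$ is the unique root of $z_-(-R)=z_+(R)$ in $(1.9,2)$.*

Thus DALE has a convergence guarantee if all predicted probabilities stay between about 12% and 88%.

## 4 Lower bounds beyond the criterion

Monotonicity is only a sufficient condition for convergence, so one might hope that a finer analysis extends Proposition 3.1. Our main result shows that any violation of (C), however small, makes the problem hard for all algorithms.

**Proposition 4.1 (Hardness).** *Suppose that* (C) *fails. There is a constant $c_0>0$, depending only on $(\ell,w)$, for which the following problem is PPAD-hard. Given a rational step instance with $\Theta=[0,1]^p$, $N\le7p$ and a bounded number of cells per data point, find $\theta\in\Theta$ with $\operatorname{gap}(\theta)\le c_0/N$.*

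The proof is in Appendix D. On these instances, a worst-case perturbation is found by comparing a constant number of cells, and (P-RO) is an explicit convex program of size $O(p)$. The sampler alone creates the difficulty. Under (C), in contrast, Proposition 3.1 reaches the same accuracy in polynomially many steps whenever the $M_n$ are bounded and the scores lie in a fixed compact set, as they do in our reduction.

**Arbitrary training dynamics.** When the scores are unrestricted, convexity places no robust restriction on the shape of the trajectories.

**Proposition 4.2 (Universality).** *Suppose that* (C) *fails, $\Omega=\mathbb R^K$ and $\nabla\ell$ is bounded. Let $U$ be any $C^1$ vector field on a neighborhood of a convex body $\Theta$, and let $\varepsilon>0$. There are a step instance and a constant $\kappa>0$ with $\|\kappa V-U\|_{C^1(\Theta)}\le\varepsilon$.*

The proof is in Appendix E. The factor $\kappa$ only rescales time. Hyperbolic periodic orbits and hyperbolic attractors persist under $C^1$-small changes [18]. Hence, for suitable $p$, the flow $\dot\theta=-V(\theta)$ has attracting cycles on some convex instances and chaotic attractors on others.

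**Log-concave targets.** One might suspect that these results need irregular loss landscapes in $\delta$. Call an instance *locally linear* if every $b_n$ and $M_n$ is affine in $\delta$.

**Proposition 4.3.** *Let $\ell$ be the logistic loss on $\mathbb R$, let $w=\ell^k$ with $k>0$, and let $\Delta=[-1,1]^d$ with $d>4(k+1)$. Then Propositions 4.1 and 4.2 hold with locally linear instances in place of step instances, with $c_0$ also depending on $d$.*

*The hardness also holds for multinomial logistic regression on raw inputs, with $\ell_\infty$ perturbations and weights restricted to a polytope.*

The proof is in Appendix F. For the target of DALE, $d\ge9$ suffices. On a locally linear instance, one gradient-sign step is an exact worst-case attack. Each $\lambda_n$ is also log-concave, because $(\log\ell)''\le0$ is equivalent to $\ell(t)\le e^t$. So convexity, log-concavity and exact sampling together do not make DALE converge.

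## 5 A four-point example

The general constructions use small changes in the scores. The next example shows that the failure can cost a constant amount of robust risk.

Let $\ell(t)=w(t)=t$ on $(0,\infty)$, and let $\Theta$ be the unit disc in $\mathbb R^2$. Put $g_1=(\theta_1+\theta_2)/2$ and $g_2=(\theta_2-\theta_1)/2$. For each $i\in\{1,2\}$ and $\sigma=\pm1$, take one data point with three cells. Their volumes are in the ratio $1:h^3:h^4$, and their scores are

$$
h^2(1+\sigma g_i),\qquad1+\sigma\theta_i/4,\qquad1-\sigma\theta_i/4 .
$$

**Proposition 5.1.** *For all sufficiently small $h>0$, the following hold.*

1. *The robust risk is $1+\|\theta\|_1/8$. Its minimizer $\theta=0$ is also the unique stationary point under every Gibbs sampler $e^{\beta\ell}$ with $\beta>0$.*
2. *Run projected gradient descent with the field $V$ of DALE, from any $\theta\ne0$, with positive step sizes of divergent sum. The iterates reach the unit circle in finitely many steps and then wind around it forever. Their excess robust risk there is at least $1/8$.*

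The proof is in Appendix G.

## 6 Conclusion

For convex models, condition (C) separates the samplers that admit a general efficient convergence guarantee from those for which stationarity is PPAD-hard. Loss-proportional sampling satisfies it only for predictions of low confidence. Two simple modifications are always safe: use a Gibbs density, or fix $\gamma$ in the family of [1] and normalize with $\mu$.

These are worst-case results about exact sampling. They do not contradict the experiments of [1], which use few Langevin steps, very little noise and a different loss in the sampler. A corresponding criterion for finite-step samplers remains open.

## A Connections to other problems

**Multiclass losses.** For cross-entropy on $\mathbb R^K$, let the logit of the true class tend to infinity. Then $\nabla\ell$ and $\nabla^2\ell$ tend to zero, while the derivative of $\log\ell$ in that logit tends to $-1$. So (C) fails for every $w=\ell^k$ with $k>0$.

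**Hard-negative sampling.** Self-adversarial negative sampling [12] pairs the logistic loss with $w(t)=e^{\alpha t}$, $\alpha>0$, normalized separately for each example. Letting $t\to-\infty$ shows that (C) fails. Exponentiating the score is therefore not a safe substitute for exponentiating the loss.

**Methods with an objective.** Gibbs sampling gives the gradient of a tilted risk [9]. Rice et al. [11] study $L^q$ norms of the loss over perturbations. The gradients of these norms are also expectations under a power of the loss, but each data point carries an additional normalization factor. Our negative results concern the unweighted update.

## B Proof of Proposition 3.1

### B.1 Preliminaries

A *gadget* of dimension $j$ describes one data point. It is a bounded measurable pair $b:\Delta\to\Omega$, $M:\Delta\to\mathbb R^{K\times j}$, where $b$ has values in a compact subset of $\Omega$. Its field is

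$$
G(\xi)=\frac{\int w(b+M\xi)\,M^\top\nabla\ell(b+M\xi)\,d\delta}{\int w(b+M\xi)\,d\delta},
$$

which is smooth near $\xi=0$. We refer to a gadget by its field, and call it *scalar* if $j=1$. Its *reparametrization* by $\xi=\xi_0+L\theta$ is the gadget $(b+M\xi_0,ML)$, whose field is $L^\top G(\xi_0+L\theta)$. Reparametrization preserves step gadgets and locally linear gadgets.

Let $\lambda\propto w(b)$. Differentiating under the integrals gives

$$
\langle u,DG(0)v\rangle=\mathbb E_\lambda\big[(Mu)^\top\nabla^2\ell\,(Mv)\big]+\operatorname{Cov}_\lambda\big(\langle\nabla\ell,Mu\rangle,\langle\nabla\log w,Mv\rangle\big),\tag{1}
$$

with all derivatives evaluated at $b$. Any finitely supported law for $(b,M)$ can be realized under $\lambda$ by a step gadget: give each cell a volume proportional to its desired probability divided by $w(b)$.

For $t\in\Omega$ and $v\in\mathbb R^K$, write

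$$
a=\langle\nabla\ell(t),v\rangle,\qquad s=\langle\nabla\log w(t),v\rangle,\qquad q=v^\top\nabla^2\ell(t)v .
$$

A scalar gadget defines a law of $(t,v)=(b,M)$, and (1) becomes $G'(0)=\mathbb Eq+\operatorname{Cov}(a,s)$.

### B.2 A preliminary lemma

**Lemma B.1.** *If* (C) *fails, there are scalar step gadgets $G_-$ and $G_+$ with $G_-'(0)<0<G_+'(0)$, and a two-dimensional step gadget $G_\times$ for which $DG_\times(0)$ is not symmetric.*

*Proof.* **Step 1: the gadget $G_-$.** Suppose that none exists, and put $\psi=q+as$. Then every finitely supported law of $(t,v)$ satisfies

$$
\mathbb E\psi\ge\mathbb Ea\cdot\mathbb Es.\tag{2}
$$

Put mass $h$ on $(t,v)$ and mass $1-h$ on $(t,0)$. Then (2) reads $h\psi\ge h^2as$, and letting $h\downarrow0$ shows that $\psi\ge0$ everywhere.

Let $\mathcal B\subset\mathbb R^2$ consist of the points $(\mathbb Ea,\mathbb Es)$ over all finitely supported laws with $\mathbb E\psi\le1$. This set is convex and contains $0$. By (2), it is disjoint from the open convex set $\mathcal U=\{(x,y):x>0,\ xy>1\}$. Hence there is $\alpha\in\mathbb R^2\setminus\{0\}$ with

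$$
\sup_{z\in\mathcal B}\langle\alpha,z\rangle\le\inf_{z\in\mathcal U}\langle\alpha,z\rangle .
$$

The infimum is finite, so $\alpha_1,\alpha_2\ge0$, and it equals $2\sqrt{\alpha_1\alpha_2}$.

For any $(t,v)$ and $h>0$, the point masses at $(t,\pm v/\sqrt{\psi+h})$ give elements of $\mathcal B$. Applying the separation inequality to both and letting $h\downarrow0$ yields

$$
(\alpha_1a+\alpha_2s)^2\le4\alpha_1\alpha_2\,\psi .
$$

If $\alpha_2=0$, then $a\equiv0$ and $\ell$ is constant, which is excluded. Otherwise, put $\beta=\alpha_1/\alpha_2$. Then $(s+\beta a)^2\le4\beta(q+as)$, that is, $(s-\beta a)^2\le4\beta q$. This is (C), a contradiction.

**Step 2: the gadget $G_+$.** If $q>0$ at some $(t,v)$, use the point mass there. Otherwise, $\nabla\ell$ is a nonzero constant. The weight $w$ is not constant, since (C) would then hold with $\beta=0$. Choose $t$ with $\nabla w(t)\ne0$, and let $v$ be the sum of the unit vectors along $\nabla\ell$ and $\nabla w(t)$. Assumption 2.1 gives $a,s>0$. Equal masses on $(t,v)$ and $(t,0)$ give $G'(0)=as/4>0$.

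**Step 3: the gadget $G_\times$.** Choose $t_1$ with $\nabla\ell(t_1)\ne0$. Put $u=\nabla\ell(t_1)/\|\nabla\ell(t_1)\|^2$ and $\beta=\langle\nabla\log w(t_1),u\rangle\ge0$. Since (C) fails, there is $(t_2,v)$ at which $s\ne\beta a$. Take two cells of equal probability, with $(b,M)=(t_1,[u\ \ 0])$ and $(t_2,[0\ \ v])$. By (1), the off-diagonal entries of $DG(0)$ are $-s/4$ and $-\beta a/4$, which differ. ∎

### B.3 Completing the proof

If (C) fails, then $G_-$ on a small interval around $0$ is a non-monotone instance.

Now suppose that (C) holds, and consider any scalar gadget. If $\beta=0$, then $s\equiv0$ and $G'(0)=\mathbb Eq\ge0$. If $\beta>0$, then

$$
\operatorname{Cov}(a,s)=\frac{\operatorname{Var}(s+\beta a)-\operatorname{Var}(s-\beta a)}{4\beta}\ge-\frac{\mathbb E(s-\beta a)^2}{4\beta}\ge-\mathbb Eq,
$$

so again $G'(0)\ge0$. Restricting each data point to a line through $\theta$ shows that $\langle v,DV(\theta)v\rangle\ge0$ for all $\theta\in\Theta$ and all $v$. Integrating along segments proves monotonicity.

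The rate follows from the standard argument of [13]. Let $\hat V_i$ be the sampled gradient at the iterate $\theta_i$. The regret bound for projected gradient descent gives $\sum_i\langle\hat V_i,\theta_i-\theta\rangle\le DB\sqrt T$ for all $\theta\in\Theta$. The errors $\zeta_i=V(\theta_i)-\hat V_i$ are martingale differences. Hence $\sum_i\langle\zeta_i,\theta_i-\theta_1\rangle$ has mean zero and $\mathbb E\|\sum_i\zeta_i\|\le B\sqrt T$. By monotonicity,

$$
r:=\max_{\theta\in\Theta}\langle V(\theta),\bar\theta-\theta\rangle\le\max_{\theta\in\Theta}\frac1T\sum_i\langle V(\theta_i),\theta_i-\theta\rangle,
$$

and therefore $\mathbb Er\le2DB/\sqrt T$. Using the points $\bar\theta+h(\theta-\bar\theta)$ in the definition of $r$ gives $\operatorname{gap}(\bar\theta)\le r/h+h\Lambda D^2$ for $h\in(0,1]$. Take $h=T^{-1/4}$. ∎

## C Proof of Proposition 3.2

Since $w$ is not constant, (C) requires $\beta=z^2$ with $z>0$. Using $\ell''/(\ell')^2=e^{-t}$, the condition becomes

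$$
|1/\ell(t)-z^2|\le2ze^{-t/2},\qquad\text{that is,}\qquad z_-(t)\le z\le z_+(t).
$$

The function $z_+$ is strictly decreasing. For $z_-$, the identity $z_-z_+=1/\ell$ gives

$$
1/z_-=\ell e^{-t/2}+\sqrt{(\ell e^{-t/2})^2+\ell}.
$$

For $t\le1$ we have $\ell'<3/4$, and hence $\ell=-\log(1-\ell')\le2\ell'$. So $\ell e^{-t/2}$ increases and $z_-$ decreases on $(-\infty,1]$. For $t\ge1$, we have $z_-\le\ell^{-1/2}<1<z_+(2)$.

It follows that, for $R\le2$, condition (C) holds exactly when $z_-(-R)-z_+(R)\le0$. This difference is strictly increasing in $R$, and

$$
z_-(-1.9)<1.14<1.18<z_+(1.9),\qquad z_+(2)<1.15<1.18<z_-(-2).
$$

Failure on $(-2,2)$ implies failure on every larger interval. ∎

## D Proof of Proposition 4.1

### D.1 Realizing affine fields

**Lemma D.1.** *Let $G_-,G_+,G_\times$ be any gadgets with the derivative properties in Lemma B.1. Fix $\Theta$, $A\in\mathbb R^{p\times p}$ and $c\in\mathbb R^p$. For small $\eta>0$, there is an instance made of $N\le7p$ reparametrizations of these gadgets such that*

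$$
N\eta^{-2}V(\theta)=A\theta+c+O(\eta^2)\quad\text{in }C^1(\Theta).
$$

*Suppose also that $\Theta=[0,1]^p$, that the entries of $A$ and $c$ lie in $[-3,3]$, and that $A$ has at most three nonzero entries in each row and column. Then the error in each coordinate is $O(\eta^2)$ uniformly in $p$, $A$ and $c$.*

*Proof.* Let $J=DG_\times(0)$. After rescaling, and swapping the coordinates if necessary, we may assume $J_{12}-J_{21}=1$. Then $e_1e_2^\top-J$ is symmetric, so it is a sum of at most two matrices $\pm zz^\top$. Each is the Jacobian at $0$ of $G_\pm$ reparametrized by a multiple of $z^\top$. We thus have at most three gadgets whose Jacobians sum to $e_1e_2^\top$.

Replace each by its two reparametrizations with $L=\pm I/\sqrt2$. The fields of the resulting gadgets, at most six, sum to an odd map $W$ with the same Jacobian at $0$. Therefore

$$
W(\xi)=\xi_2e_1+O(\|\xi\|^3),\qquad DW(\xi)=e_1e_2^\top+O(\|\xi\|^2).
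$$

Since $G_+$ is not identically zero near $0$, it also has a scalar reparametrization $G_0$ with $G_0(0)=1$.

For each $i\le p$, put $L_i\theta=(\theta_i,(A\theta)_i)$. Include the gadgets of $W$ reparametrized by $\eta L_i$, and $G_0$ reparametrized by $\eta^2c_ie_i^\top$. For small $\eta$, all scores stay in a compact subset of $\Omega$. These data points contribute

$$
\eta L_i^\top W(\eta L_i\theta)+\eta^2c_ie_i\,G_0(\eta^2c_i\theta_i)=\eta^2(A\theta+c)_i\,e_i+O(\eta^4)
$$

to $NV$, with the error measured in $C^1$. Summing over $i$ proves the first claim. Under the additional hypotheses, the $L_i$ and $L_i\theta$ are uniformly bounded, and each coordinate receives contributions from at most four values of $i$. This proves the second claim. ∎

### D.2 The reduction

We use the following theorem of Rubinstein [8]. There is a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-approximate Nash equilibrium is PPAD-complete for polymatrix games of degree three, with two actions per player and payoffs in $[0,1]$.

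Given such a game with $p$ players, let $\theta_i$ be the probability that player $i$ uses action 1. Her expected payoff from action 0 minus that from action 1 has the form $(A\theta+c)_i$, where $A$ and $c$ meet the additional hypotheses of Lemma D.1. The profile $\theta$ is an $\varepsilon_0$-approximate equilibrium exactly when

$$
(A\theta+c)_i(\theta_i-\theta_i')\le\varepsilon_0\qquad\text{for all }i\text{ and }\theta_i'\in[0,1].\tag{3}
$$

Fix a rational $\eta$ for which the error per coordinate in Lemma D.1 is at most $\varepsilon_0/4$. The gadgets in $W$ and $G_0$ are described by finitely many real numbers. Replace these by rationals so close that each coordinate of $N\eta^{-2}V$ changes by at most $\varepsilon_0/4$. This is possible by uniform continuity, because the reparametrizations are bounded and each coordinate involves boundedly many data points. Neither choice depends on the game, so the instance is computable in polynomial time.

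Put $c_0=\eta^2\varepsilon_0/2$ and suppose $\operatorname{gap}(\theta)\le c_0/N$. Varying only coordinate $i$ gives $N\eta^{-2}V_i(\theta)(\theta_i-\theta_i')\le\varepsilon_0/2$. Since $|N\eta^{-2}V_i(\theta)-(A\theta+c)_i|\le\varepsilon_0/2$, inequality (3) follows. ∎

## E Proof of Proposition 4.2

Since $\Omega=\mathbb R^K$ and $\nabla\ell$ is bounded, the three gadget fields are globally defined, smooth and bounded. Let $\mathcal K$ be the closed convex cone in $C^1(\Theta)$ generated by the fields of their $p$-dimensional reparametrizations. By repeating data points, any combination with positive rational coefficients is $\kappa V$ for some instance. Polynomial fields approximate $U$ in $C^1(\Theta)$, so it suffices to show that $\mathcal K$ contains them all.

By Lemma D.1, $\mathcal K$ contains the affine fields. Let $m\ge2$, and suppose that it contains all polynomial fields of degree less than $m$.

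**Step 1: Taylor terms.** Let $G^{[m]}$ be the homogeneous Taylor term of degree $m$ of one of the gadgets $G$ at a point $\xi_0$. For $\eta>0$, the field $L^\top G(\xi_0+\eta L\theta)$ lies in $\mathcal K$. Subtract its Taylor terms of degree less than $m$, divide by $\eta^m$, and let $\eta\downarrow0$. We obtain

$$
L^\top G^{[m]}(L\theta)\in\mathcal K\qquad\text{for all }\xi_0\text{ and }L.\tag{4}
$$

**Step 2: gradient fields.** The function $f=G_+$ is bounded and non-constant. We claim that $f^{(m)}$ takes both signs. Otherwise, each forward difference of $f$ of order $m-2$ would be bounded and either convex or concave on $\mathbb R$, hence constant. Normalizing and letting the increment tend to zero would make $f^{(m-2)}$ constant. Then $f$ would be a bounded polynomial and hence constant, a contradiction.

By (4), $\pm u\langle u,\theta\rangle^m\in\mathcal K$ for every $u\in\mathbb R^p$. Powers of linear forms span the homogeneous polynomials. So $\mathcal K$ contains the gradient of every homogeneous polynomial of degree $m+1$.

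**Step 3: all fields.** Let $G=G_\times$ and $\omega=\partial_1G_2-\partial_2G_1$, so that $\omega(0)\ne0$. By Green's theorem and the boundedness of $G$, the average of $\omega$ over any disc of radius $r$ is $O(1/r)$, uniformly in the center.

It follows that $\omega$ is not a polynomial. If it were, its average over unit discs would be a bounded polynomial in the center, with the same leading terms. Then $\omega$ would be constant, and letting $r\to\infty$ would give $\omega=0$.

Hence $\omega$ has a nonzero Taylor term of degree $m-1$ at some $\xi_0$. This term is the curl of $G^{[m]}$. After a rotation of $\mathbb R^2$, we may assume that it is nonzero at $(1,0)$. Put $P(x,y)=\int_0^xG_1^{[m]}(x',y)\,dx'$. Then $G^{[m]}=\nabla P+(0,Q)$, where $Q$ is homogeneous of degree $m$ and $\partial_xQ$ is the curl. In particular, $mQ(1,0)=\partial_xQ(1,0)\ne0$.

For $u,v\in\mathbb R^p$, apply (4) with $L\theta=(\langle u,\theta\rangle,\eta\langle v,\theta\rangle)$:

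$$
\nabla(P\circ L)(\theta)+\eta\,v\,Q\big(\langle u,\theta\rangle,\eta\langle v,\theta\rangle\big)\in\mathcal K .
$$

Step 2 lets us remove the gradient term. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $Q(1,0)\,v\langle u,\theta\rangle^m\in\mathcal K$. Since $u$ and $v$ are arbitrary, sums of these fields give every homogeneous field of degree $m$. This completes the induction. ∎

## F Proof of Proposition 4.3

**Locally linear gadgets.** Appendices D and E use only the derivative properties of the three gadgets and their description by finitely many numbers. It therefore suffices to construct locally linear gadgets with these properties.

For $z,H>0$, put $S(\delta)=z\sum_{i=1}^d(1-\delta_i)$, and consider the gadget $b=-H-S$, $M=[1\ \ S]$. Let $\mathbb E_r$ denote expectation under the density proportional to $e^{-rS}$ on $\Delta$.

Fix $z$ and let $H\to\infty$. Then $e^H\ell(b)$, $e^H\ell'(b)$ and $e^H\ell''(b)$ converge uniformly to $e^{-S}$, and $(\log w)'(b)$ converges uniformly to $k$. By (1), the matrix $e^HDG(0)/\mathbb E_k[e^{-S}]$ converges to the matrix with entries

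$$
(k+1)\,\mathbb E_{k+1}[uv]-k\,\mathbb E_{k+1}[u]\,\mathbb E_k[v],\qquad u,v\in\{1,S\}.
$$

Under $\mathbb E_r$, the variables $z(1-\delta_i)$ are independent exponentials of rate $r$ conditioned on $[0,2z]$. As $z\to\infty$, we get $\mathbb E_rS\to d/r$ and $\mathbb E_rS^2\to d(d+1)/r^2$. The matrix therefore tends to

$$
\begin{pmatrix}1&0\\ \tau&\tau\end{pmatrix},\qquad\tau=\frac d{k+1}>4 .
$$

This matrix is not symmetric. Its quadratic form equals $1$ at $(1,0)$ and $\tau-\tau^2/4<0$ at $(-\tau/2,1)$. All three properties hold for $DG(0)$ if we take $z$, and then $H$, large enough. The gadget and its restrictions to these two directions serve as $G_\times$, $G_+$ and $G_-$.

**Multinomial logistic regression.** Take a hard locally linear instance, with scores $t_n=\alpha_n(\theta)+\langle u_n(\theta),\delta\rangle$. The affine maps $\alpha_n,u_n$ and their derivatives are bounded on $\Theta$ independently of $N$.

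Use the inputs $x_n=(N^6e_n,0)\in\mathbb R^N\times\mathbb R^d$, the perturbation set $[-1,1]^{N+d}$, and classes $0,\dots,N$. Give every input the label $0$. Restrict the class weights to the image of $[0,1]^p$ under the affine map

$$
W_0=0,\qquad W_n(\theta)=\Big(N^{-6}\big(\alpha_n(\theta)e_n-N\textstyle\sum_{j\ne n}e_j\big),\ u_n(\theta)\Big).
$$

At a perturbed copy of $x_n$, logit $n$ and its $\theta$-gradient are within $O(N^{-4})$ of $t_n$ and $\nabla_\theta t_n$. Each logit $j\notin\{0,n\}$ is $-N+O(1)$ and has a bounded gradient. So the cross-entropy and its gradient are within $O(N^{-4})$ of their binary counterparts.

The binary loss is bounded away from zero on this instance. Hence the two expected gradients differ by $O(N^{-4})$, and the two gaps differ by $o(1/N)$. The gap is unchanged by an affine parametrization of the feasible set, and a preimage $\theta$ of given weights can be found by linear programming. Hardness follows with $c_0/2$ in place of $c_0$. ∎

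## G Proof of Proposition 5.1

We have $|g_i|\le1/\sqrt2$. For $h\le1/2$, the largest score of the data point $(i,\sigma)$ is therefore $1+|\theta_i|/4$, which gives the robust risk. Under a Gibbs sampler, $V$ is the gradient of $\frac1{4\beta}\sum_n\log\int e^{\beta t_n}d\delta$. This function is even and strictly convex, so $0$ is its only stationary point.

Under $w=\ell$, the field of the data point $(i,\sigma)$, divided by $h$, extends smoothly to $h=0$ with value

$$
\frac{\sigma e_i}4\cdot\frac{1+\sigma\theta_i/4}{1+\sigma g_i}.
$$

Also, $V(0)=0$ for every $h$ by symmetry. Put $c_i=1/(1-g_i^2)\in[1,2]$. Averaging over the four data points gives

$$
-\frac{32}hV(\theta)=U(\theta)+O(h\|\theta\|),\qquad U(\theta)=\big(c_1(\theta_1+2\theta_2),\ c_2(\theta_2-2\theta_1)\big).
$$

Since $g_1^2-g_2^2=\theta_1\theta_2$, we have $\theta_1\theta_2(c_1-c_2)\ge0$. Consequently,

$$
\langle\theta,U\rangle=c_1\theta_1^2+c_2\theta_2^2+2\theta_1\theta_2(c_1-c_2)\ge\|\theta\|^2,
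$$

$$
\theta_2U_1-\theta_1U_2=2c_2\theta_1^2+2c_1\theta_2^2+\theta_1\theta_2(c_1-c_2)\ge2\|\theta\|^2 .
$$

For small fixed $h$, the outward and clockwise components of $-V(\theta)$ thus lie between $c\|\theta\|$ and $C\|\theta\|$, for some constants $c,C>0$. Before projection, a step of size $\eta$ multiplies $\|\theta\|$ by at least $1+c\eta$. It also turns $\theta$ clockwise by an angle between $\arctan\big(c\eta/(1+C\eta)\big)$ and $\pi/2$. Projection onto the disc preserves the angle. Since the step sizes have divergent sum, the iterates reach the circle, remain on it, and turn through an infinite total angle. On the circle, $\|\theta\|_1\ge1$. ∎

## H Further related work

**Decision-dependent distributions.** The stationary points of $V$ are performatively stable points in the sense of Perdomo et al. [4], who prove convergence when the distribution is insensitive to the parameters relative to the curvature of the loss. The closest hardness result is that of Anagnostides et al. [5], who show that performative stability is PPAD-complete beyond that regime. Reducing from affine variational inequalities, as we do, is standard in this area. The difference here is that the distribution is tied to the scores by a fixed rule, and (C) classifies all such rules that satisfy Assumption 2.1.

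**Non-convergence in games.** Balcan et al. [17] show that alternating exact best responses can fail to converge for linear robust classification. Our examples persist for infinitesimal gradient steps. Andrade et al. [16] prove a universality theorem of the same type as Proposition 4.2 for replicator dynamics in matrix games.

**Aggregation in economics.** Two classical results are conceptual precedents for ours. The Sonnenschein–Mantel–Debreu theorem [14] shows that sums of individually rational excess demands are essentially arbitrary. The Mitjuschin–Polterovich theorem [15] gives a curvature condition under which demand is monotone. Our proofs use neither result.
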